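# Pareto Front Identification without a Union Bound over the Arms

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multi-objective bandit has $K$ arms and $D$ objectives, and $p$ of its arms are Pareto optimal. The error bounds of Pareto successive rejects and its successors carry a factor polynomial in $K$. We replace this factor by a logarithm and show that the resulting budget is optimal. There are three results. 1) *Pareto witness halving* errs with probability at most $48pDL\,e^{-N/(600HL)}$ after $N$ pulls. Here $L=O(\ln K)$, or $L=O(1+\ln(K/p))$ if $p$ is known, and the complexity $H$ is no larger than the one previously used in the same setting. 2) *Pareto witness covering*, which is given only its budget, finds an $\epsilon$-approximate front with a number of pulls linear in $K$. 3) Lower bounds match both budgets up to absolute constants.**

## I. Introduction

When a system is judged on several conflicting criteria, one looks for the designs that no other design beats on all of them. There are often many candidates, each observed with noise, and only a few are on this Pareto front. We ask how the budget needed to find them grows with the number of candidates.

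Drugan [1] studied this question for multi-objective multi-armed bandits. For a front of known size $p$, Theorem 2 of [1] bounds the error of Pareto successive rejects by

$$Dp\binom{K-p}{2}\exp\left(-\frac{N-K}{H_2\,(\overline{\log}(K/p)+1)}\right),\tag{1}$$

where $\overline{\log}(K/p)=\sum_{t=p+1}^K1/t$ and $H_2$ depends on the distances of the suboptimal arms to the front. Kone, Kaufmann and Richert [3] dropped the knowledge of $p$, using a complexity $H_\Gamma$ built from the gaps of Auer et al. [2]. For rewards in $[0,1]^D$, their halving algorithm has error at most

$$2(K-1)\lceil\log_2K\rceil\,pD\,\exp\left(-\frac{N}{72H_\Gamma\lceil\log_2K\rceil}\right).\tag{2}$$

A recent cost-aware extension [4] has the prefactor $2K^2D$. The general reduction in [5] has a constant prefactor, but it needs a budget above the fixed confidence cost and loses a logarithm of the budget in the exponent.

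Section II gives the definitions and our main tool. With one objective, the union bound over the arms is avoided by median elimination, halving and their variants [6]–[9], which rank the arms in a total order. With several objectives, one overestimated arm can appear to dominate the whole front while the suboptimal arms are mutually incomparable. We therefore resample whichever arms the current decision relies on, and stop at a random time. Uniform exploration followed by resampling of the empirical leaders is the idea of the explore-first greedy procedures of Li, Fan and Hong [10], [11]. The random stopping time lets us use it for an arbitrary decision rule.

Section III improves (1) and (2). To reach error $\delta$, both bounds ask for a budget of order $HL\ln(KD/\delta)$, where $H$ and $L$ are the complexity and the logarithmic factor in their exponents. We need order $HL\ln(pDL/\delta)$. For fixed $p$, $D$ and $\delta$, this turns $H\ln^2K$ into $H\ln K\ln\ln K$. When $p$ is known, our exponent can also exceed both earlier ones by a factor of order $K/\ln K$.

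Section IV treats approximate fronts, studied in [1], [2], [12], [13]. Theorem 1 of [1] uses $O(K\epsilon^{-2}\ln(KD/\delta))$ pulls. Ararat and Tekin [12] also analyse uniform sampling, and they prove a lower bound of order $K\epsilon^{-2}\ln(1/\delta)$ for a Euclidean version of our criterion. We replace the $K$ inside the logarithm by a covering number of the front, which the algorithm need not know.

Section V proves the matching lower bounds. A factor $\ln K$ is known to be necessary with a fixed budget [14]. We show that it must be multiplied by $\ln(pDL/\delta)$. The idea that errors at different gap scales add up comes from the gap-entropy bounds for fixed confidence [15]. Section VI states what remains open.

## II. The Pareto Exploration Problem

Let $\mathcal I$ be a set of $K\ge2$ arms. Arm $i$ returns i.i.d. vectors in $[0,1]^D$ with mean $\boldsymbol\mu_i=(\mu_i^1,\dots,\mu_i^D)$. Different arms are independent, while the objectives of one arm may be dependent. An algorithm with budget $N$ makes at most $N$ pulls and may be randomized.

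**Dominance and gaps.** Put

$$M(i,j)=\max_d\,(\mu_i^d-\mu_j^d),\qquad \Delta_i=\max_{j\in\mathcal I}\,(-M(i,j)).$$

Then $M(i,j')\le M(i,j)+M(j,j')$. We write $\tilde M$ for the same quantity computed from empirical means $\tilde{\boldsymbol\mu}_i$.

As in [3], arm $j$ *dominates* $i$ if $M(i,j)<0$. The Pareto front $\mathcal I^*$ is the set of undominated arms, and $p=|\mathcal I^*|$. Optimal arms have $\Delta_i=0$. A suboptimal arm has $\Delta_i>0$, and by the triangle inequality the maximum defining $\Delta_i$ is attained at an optimal arm. Let $\Delta_{\min}$ be the least positive $\Delta_i$.

The gaps of [2], [3] are $\Gamma_i=\Delta_i$ for $i\notin\mathcal I^*$ and, for $i\in\mathcal I^*$,

$$\Gamma_i=\min\Big\{\min_{j\in\mathcal I^*\setminus\{i\}}\min\{M(i,j),M(j,i)\},\ \min_{j\notin\mathcal I^*}\big(M(j,i)^++\Delta_j\big)\Big\}.$$

All these gaps lie in $[0,1]$.

**Complexity measures.** Subscripts in parentheses denote increasing order. Define

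$$H_\Delta=\max_{t>p}\,t\,\Delta_{(t)}^{-2},\qquad H_\Gamma=\max_t\,t\,\Gamma_{(t)}^{-2}.$$

We read $H_2$ in (1) as $H_\Delta$, up to an absolute constant. The gaps in [1] carry an additional factor $\sqrt D$. That factor cannot be kept, because copying one objective $D$ times would multiply the exponent by $D$ without adding information.

**Resampling the witnesses.** A *rule* $\Phi$ on a set of arms $A$ maps the empirical means, and possibly fresh random bits, to three things:

- a decision;
- a nonempty set $W\subseteq A$ of *witnesses*;
- a probability vector $w$ on $A$ with $w_j\ge1/(2|W|)$ for all $j\in W$.

Algorithm 1 runs a rule with fewer than $2n|A|$ pulls. It uses no samples from earlier calls.

```
Require: arms A, integer n ≥ 1, rule Φ
  Pull every arm of A n times
  Draw τ uniformly from {0, ..., n|A| − 1}
  repeat τ times
    Evaluate Φ, pull one arm drawn from w, update its mean
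  Evaluate Φ and return its decision
```

Algorithm 1: Resample$(A,n,\Phi)$

Call arm $i$ *$\xi$-accurate* if $\|\tilde{\boldsymbol\mu}_i-\boldsymbol\mu_i\|_\infty\le\xi$, and put $b(s)=\sqrt{3\ln(s)/(2n)}$. The next lemma says that the witnesses are almost as accurate as a set chosen before seeing the data.

*Lemma 1:* Fix $\xi>0$ and let $\beta=De^{-2n\xi^2}$. At the final evaluation in Algorithm 1:

(a) any fixed arm fails to be $\xi$-accurate with probability at most $2\beta$;

(b) the expected $w$-mass of the arms that are not $\xi$-accurate is at most $4\beta$;

(c) with probability at least $1-14\beta$, every witness is $(\xi+b(|W|))$-accurate.

*Proof:* (a) Let $S_t$ be the centred sum of the first $t$ rewards of the arm in one objective. By Hoeffding's lemma, $\exp(4\xi S_t-2\xi^2t)$ is a supermartingale starting at 1. If $S_t>t\xi$ for some $t\ge n$, it exceeds $e^{2n\xi^2}$. By Ville's inequality this has probability at most $e^{-2n\xi^2}$. Sum over both signs and all objectives.

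(b) We may assume $2n\xi^2\ge1$, since otherwise $4\beta>1$. Imagine that the loop runs for $n|A|$ steps. The expected mass in question, at a given step, is the probability that the arm pulled at that step is inaccurate just before its pull. As $\tau$ is uniform and independent of this run, the quantity to bound is the expected number of such pulls divided by $n|A|$.

For each arm $i$ and each $t\ge n$, at most one pull of $i$ is made while it has exactly $t$ samples. Hoeffding's inequality thus gives the bound

$$\frac1n\sum_{t\ge n}2De^{-2t\xi^2}\le2\beta\left(\frac1n+\frac1{2n\xi^2}\right)\le4\beta.$$

(c) Suppose that $|W|=s$ and some witness is not $(\xi+b(s))$-accurate. Then the arms that are not $(\xi+b(s))$-accurate have mass at least $1/(2s)$. By (b) and Markov's inequality, this has probability at most $8sDe^{-2n(\xi+b(s))^2}\le8\beta s^{-2}$. Finally, $8\sum_{s\ge1}s^{-2}<14$. ∎

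## III. Pareto Front Identification

*Pareto witness halving* keeps a set $A$ of active arms, and in each phase it accepts or rejects some of them. It follows the halving schedule of [7] and the accept/reject scheme of [2], [3]. Unlike those algorithms, it penalizes a decision according to the number of arms needed to justify it.

The algorithm may be given $p$, in which case we assume $p<K$. It also takes an integer $1\le q\le p$, and $q=1$ is always allowed. Set

$$L=1+\lceil\log_2(K/q)\rceil,\qquad k_r=K2^{1-r}\ \ (1\le r\le L),\qquad k_{L+1}=0.$$

Note that $k_L\le q$.

**Proposals.** A *margin* is an element $\gamma$ of $\{1\}\cup\{|\tilde M(i,j)|:i,j\in A\}$. For $W\subseteq A$ let

$$R(W,\gamma)=\{i\in A:\ \tilde M(i,j)\le-\gamma\text{ for some }j\in W\}.$$

The *greedy order* for $\gamma$ lists all arms of $A$, each time appending an arm that enlarges $R(\cdot,\gamma)$ the most. A *proposal* is a pair $(W,\gamma)$ where $W$ is a nonempty prefix of that order. It rejects $R=R(W,\gamma)$ and accepts arms as follows.

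1. If $p$ is given and the total number of rejected arms, including earlier phases, reaches $K-p$, it accepts all of $A\setminus R$.
2. Otherwise, if $W=A$, it accepts each $i\in A\setminus R$ such that $\tilde M(i,j)\ge\gamma$ and $\tilde M(j,i)\ge\gamma$ for all other $j\in A\setminus R$.
3. Otherwise it accepts nothing.

The *value* of the proposal is $\gamma-b(|W|)$. It is *admissible* in phase $r$ if it leaves at most $k_{r+1}$ arms undecided. The proposal $(A,0)$ rejects every arm, so an admissible proposal always exists.

**The algorithm.** The rule $\Phi_r$ selects an admissible proposal of largest value, and takes $w$ uniform on its set $W$. Algorithm 2 spends at most $N/L$ pulls per phase and runs in time polynomial in $K$, $D$ and $N$. If $N<2LK$, it returns an arbitrary set.

```
Require: budget N, integer q, optionally p
  A ← I
  for r = 1, ..., L, while A is nonempty, do
    Obtain a proposal from Resample(A, ⌊N/(2 L k_r)⌋, Φ_r)
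    Remove from A the arms that it accepts or rejects
  end for
  return the accepted arms
```

Algorithm 2: Pareto witness halving

**Theoretical analysis.** Let $g_i=\max\{\Gamma_i,\Delta_{\min}\}$ if $p$ is given, and $g_i=\Gamma_i$ otherwise. Define

$$H=\max\Big\{q\,g_{(1)}^{-2},\ \max_t\,t\,g_{(t)}^{-2}\Big\}.$$

*Theorem 1:* The probability that Algorithm 2 does not return $\mathcal I^*$ is at most

$$48\,pDL\,\exp\left(-\frac{N}{600\,HL}\right).\tag{3}$$

*Proof:* Assume that (3) is below 1. Since $H\ge K$, this gives $N>600KL$. As in [3], we maintain an invariant:

> All decisions made so far are correct, and every optimal arm that dominates an active arm is active.

No arm is active after phase $L$. It therefore suffices to show that, conditionally on the past, a phase breaks the invariant with probability at most $48pDe^{-N/(600HL)}$.

Fix a phase $r$. Write $k=k_r$, $n=\lfloor N/(2Lk)\rfloor$ and $\xi=\sqrt{k/(576H)}$. Since $N/(2Lk)\ge300$,

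$$2n\xi^2\ge\frac{299}{300}\cdot\frac{N}{576HL}\ge\frac{N}{600HL}>\ln(48p).$$

In particular, $b(8p)<2\xi$.

Call arm $i$ *hard* if $g_i<12\xi$. If $t\ge1$ arms are hard, then $t/H\le g_{(t)}^2<k/(4H)$. Hence fewer than $k/4$ arms are hard. In phase $L$ no arm is hard, because $g_{(1)}^2\ge q/H\ge k/H$.

Below, "accurate" means $\xi$-accurate at the final evaluation. Consider three events:

- All active optimal arms are accurate.
- Every witness of the selected proposal $(W,\gamma)$ is $(\xi+b(|W|))$-accurate.
- At most $k/16$ active arms are inaccurate if $k\ge8p$, and none is inaccurate if $k<8p$.

By Lemma 1 and Markov's inequality, they fail with total probability at most $(2p+14+\max\{32,16p\})\beta\le48p\beta$. Assume that all three hold.

*Step 1: some admissible proposal has value above $2\xi$.* Let $\gamma_0$ be the least margin that is at least $4\xi$. It exists because $4\xi\le1$. Any $|\tilde M(i,j)|$ that is at least $4\xi$ is at least $\gamma_0$. Since $b(8p)<2\xi$, it suffices to find an admissible proposal with margin $\gamma_0$ and at most $8p$ witnesses.

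Suppose first that $k\ge8p$, so that $r<L$. Let $U$ be the set of active suboptimal arms that are accurate and not hard. Then

$$|A\setminus U|\le k/8+k/16+k/4.$$

Each $i\in U$ has an optimal dominator $j$ with $M(i,j)\le-12\xi$. This arm is active by the invariant, and it is accurate, so $i\in R(\{j\},\gamma_0)$. Thus at most $p$ sets of the form $R(\{j\},\gamma_0)$ cover $U$.

We apply the greedy coverage argument of [16]. If the current prefix rejects a set $R$ with $|R|<|U|$, the next arm adds at least $(|U|-|R|)/p$ rejections. So the prefix of length $\min\{3p,|A|\}$ rejects at least $|U|-e^{-3}k\ge|U|-k/16$ arms. It leaves at most $k/2$ arms undecided and is admissible.

Suppose next that $k<8p$, so that all active arms are accurate. Take the proposal $(A,\gamma_0)$, with rejected set $R$. By the invariant, $R$ contains every active suboptimal arm with $\Delta_i\ge6\xi$. If $p$ is given and $\Delta_{\min}\ge12\xi$, all suboptimal arms are then rejected, and acceptance rule 1 decides every remaining arm.

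Otherwise, an arm that is not hard has $\Gamma_i\ge12\xi$. We claim that every such active arm is decided. Only an optimal $i\in A\setminus R$ needs an argument. Let $j\ne i$ belong to $A\setminus R$.

- If $j$ is optimal, then $M(i,j)$ and $M(j,i)$ are at least $12\xi$.
- If $j$ is suboptimal, then $\Delta_j<6\xi$, so $M(j,i)>6\xi$ by the definition of $\Gamma_i$. Hence $j$ is dominated by an optimal arm $j'\ne i$, and $M(i,j)\ge M(i,j')-M(j,j')\ge12\xi$.

In both cases $\tilde M(i,j)$ and $\tilde M(j,i)$ are at least $4\xi$, so $i$ is accepted. Only hard arms remain undecided, and the proposal is admissible.

*Step 2: the selected proposal preserves the invariant.* By Step 1, it satisfies $\gamma>2\xi+b(|W|)$. Therefore

$$|\tilde M(i,j)-M(i,j)|<\gamma\tag{4}$$

whenever one of $i,j$ is an active optimal arm and the other is a witness.

An optimal arm $i$ has $M(i,j)\ge0$ for all $j$, so by (4) it is not rejected. If acceptance rule 1 applies, all $K-p$ suboptimal arms have then been rejected, and the accepted arms are optimal.

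Now let $i$ be accepted by rule 2, so that $W=A$. Every active optimal $j\ne i$ lies in $A\setminus R$, and (4) gives $M(i,j)>0$. No active optimal arm dominates $i$, so $i$ is optimal by the invariant. Applying (4) again gives $M(j,i)>0$ for every other $j\in A\setminus R$. Thus $i$ dominates no arm that stays active. ∎

Theorem 1 has three useful cases.

| Input | Complexity | Phases $L$ |
|---|---|---|
| $p$ given, $q=p$ | $H\le H_\Delta$ | $1+\lceil\log_2(K/p)\rceil$ |
| $p$ not given, $q=1$ | $H=H_\Gamma$ | $1+\lceil\log_2K\rceil$ |
| $p$ given, $q=1$ | $H\le\min\{H_\Delta,H_\Gamma\}$ | $1+\lceil\log_2K\rceil$ |

To see that $H\le H_\Delta$ when $p$ is given, use $g_{(t)}\ge\Delta_{(t)}$ for $t>p$ and $g_{(t)}\ge\Delta_{(p+1)}$ for $t\le p$. The first row has the exponent of (1) up to a constant, with $\binom{K-p}2$ replaced by $48L$. The second has the exponent of (2) up to a constant, without the factor $K-1$.

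**Example.** The third row can improve the order of the exponent as well. Take $D=2$ and space $K-2$ arms evenly on the segment from $(1/4,3/4)$ to $(3/4,1/4)$. Add an optimal arm on the segment at distance $\eta^2$ from one of them. Add a suboptimal arm at offset $(-\eta,-\eta)$ from another. For small $\eta$, we have $H_\Delta=K\eta^{-2}$ and $H_\Gamma\ge\eta^{-4}$, while $H\le4\eta^{-2}$. The exponent in (3) exceeds those of (1) and (2) by a factor of order at least $K/\ln K$.

## IV. $\epsilon$-Approximate Pareto Front Identification

When the front is large or the gaps are tiny, a representative subset is enough. The *loss* of a nonempty set $S$ of arms is

$$\Lambda(S)=\max\Big\{\max_{i\in\mathcal I}\min_{j\in S}M(i,j),\ \max_{j\in S}\Delta_j\Big\}.$$

Thus $\Lambda(S)\le\epsilon$ means that every arm is matched within $\epsilon$, in all objectives, by a member of $S$, and that every member of $S$ is within $\epsilon$ of the front. This is the success condition of [12] for the usual Pareto order, with the maximum norm. The best covering radius with $m$ arms is

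$$\rho_m=\min_{1\le|O|\le m}\ \max_{i\in\mathcal I}\ \min_{o\in O}M(i,o).$$

We have $\rho_m\ge0$ and $\rho_p=0$.

**Fractional covers.** Let $n=\lfloor N/(2K)\rfloor$ and $u_s=\sqrt{\ln(2sD)/n}$ for integers $s\ge1$. Say that $j$ *$s$-covers* $i$ if $\tilde M(i,j)\le u_s$. By the minimax theorem,

$$v_s:=\max_x\min_i\,x(\{j:j\ s\text{-covers }i\})=\min_y\max_j\,y(\{i:j\ s\text{-covers }i\}),\tag{5}$$

where $x$ and $y$ range over probability vectors on $\mathcal I$. Every arm covers itself, so $v_K\ge1/K$. The next lemma is a simple form of rounding by nets [17], [18].

*Lemma 2:* Suppose that $v_s\ge1/s$ and that $x$ is optimal in (5). With probability at least $1/2$, a sample of $(2sD)^2$ independent draws from $x$ $s$-covers every arm.

*Proof:* Put $z=2sD$. For each objective $d$, the sets $\{j:\tilde\mu_j^d\ge c\}$, $c\in\mathbb R$, form a chain. For $t=1,\dots,z$, let $U_{d,t}$ be the smallest one with $x$-mass at least $t/z$.

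The arms that $s$-cover a given arm form an intersection of $D$ such sets, one from each chain, and this intersection has mass at least $1/s$. Each of the $D$ sets can be shrunk to some $U_{d,t}$ at a loss of mass below $1/z$. The resulting intersection has mass at least $1/(2s)$. There are at most $z^D$ such intersections. The sample misses one of them with probability at most $z^De^{-z^2/(2s)}=(ze^{-z})^D\le1/2$. ∎

**The algorithm.** Algorithm 3 resamples both the proposed cover and the distribution $y$ that rules out a smaller value of $s$.

```
Require: budget N ≥ 2K
  Rule Φ:
    s ← least integer with v_s ≥ 1/s
    Repeat the sampling of Lemma 2 until every arm is s-covered
    Replace each sampled arm by an empirically undominated arm
      whose estimate is at least as large in every objective
    W ← the resulting set, which is also the decision
    y ← a minimizer in (5) for s − 1 (arbitrary if s = 1)
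    w ← the average of y and the uniform distribution on W
  return Resample(I, n, Φ)
```

Algorithm 3: Pareto witness covering

Each game (5) is a linear program, so the expected running time is polynomial in $K$, $D$ and $N$.

*Theorem 2:* For every $\delta\in(0,1)$, with probability at least $1-\delta$, the output $W$ of Algorithm 3 satisfies

$$\Lambda(W)\le\min_{m\ge1}\left\{5\rho_m+14\sqrt{\frac KN\ln\frac{32mD}\delta}\right\}.$$

*Proof:* Fix a minimizing $m$, and a set $O$ that attains $\rho=\rho_m$. Put $\xi=\sqrt{\ln(32mD/\delta)/(2n)}$. By Lemma 1 and Markov's inequality, the following hold except with probability $(2m+16+14)\beta\le\delta$:

- Every arm in $O$ is $\xi$-accurate.
- The arms that are not $\xi$-accurate have $w$-mass at most $1/4$, and hence $y$-mass at most $1/2$.
- Every arm in $W$ is $(\xi+b(|W|))$-accurate.

Let $s$ be the integer chosen at the final evaluation. We first show that

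$$u_s\le\sqrt2\,(\rho+2\xi).\tag{6}$$

If $s\le2m$, then $u_s^2\le\ln(4mD)/n\le2\xi^2$, which gives (6).

Let $s>2m$, and suppose that $u_{s-1}\ge\rho+2\xi$. Then every $\xi$-accurate arm is $(s-1)$-covered by a member of $O$. Some member therefore covers $y$-mass at least $1/(2m)\ge1/(s-1)$. This contradicts $v_{s-1}<1/(s-1)$. So $u_{s-1}<\rho+2\xi$, and (6) follows from $2sD\le(2(s-1)D)^2$.

Since $|W|\le(2sD)^2$, we have $b(|W|)\le\sqrt3\,u_s$. Hence $\tilde M$ and $M$ differ by at most $2\xi+\sqrt3\,u_s$ on any pair with one arm in $O$ and the other in $W$.

Take any arm $i$, and $o\in O$ with $M(i,o)\le\rho$. Some $j\in W$ $s$-covers $o$, so

$$M(i,j)\le\rho+2\xi+(1+\sqrt3)\,u_s.$$

Also, every $j\in W$ is empirically undominated, so $\tilde M(j,o)\ge0$. This gives

$$-M(j,i)\le M(i,o)-M(j,o)\le\rho+2\xi+\sqrt3\,u_s.$$

As $i$ was arbitrary, (6) yields $\Lambda(W)\le(1+\sqrt2+\sqrt6)(\rho+2\xi)\le4.9(\rho+2\xi)$. The claim follows from $n\ge N/(4K)$. ∎

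*Corollary 1:* Let $0<\epsilon\le1$ and $m=\min\{p,\lceil10/\epsilon\rceil^{D-1}\}$. If

$$N\ge784\,K\epsilon^{-2}\ln(32mD/\delta),$$

then $\Lambda(W)\le\epsilon$ with probability at least $1-\delta$.

*Proof:* It suffices to show $\rho_m\le\epsilon/10$. For $m=p$ this is clear. Otherwise, use a grid as in [1], [19]. Divide each of the first $D-1$ objectives into $\lceil10/\epsilon\rceil$ equal intervals. From each occupied cell, keep an arm whose last objective is largest. ∎

For fixed $D$, $\epsilon$ and $\delta$, this budget is linear in $K$ on every problem, whatever the size of the front.

## V. Lower Bounds

**Sites.** Fix $0<\alpha\le1/4$. Points $\mathbf c_1,\dots,\mathbf c_p\in[0,1]^D$ are *$\alpha$-separated sites* if $\max_d(c_a^d-c_{a'}^d)\ge4\alpha$ for all $a\ne a'$. An arm *at site* $\mathbf c$ returns $(\mathbf c+\mathbf B)/2$, where the coordinates of $\mathbf B$ are Bernoulli variables with parameters in $[1/2-\alpha,1/2+\alpha]$. Arms $i,j$ at different sites satisfy $M(i,j)\ge\alpha$.

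*Lemma 3:* Let $D,p\ge2$, $J\ge1$, $K\ge4^{J+1}p$ and $0<\delta\le1/10$. Fix $p$ sites that are $\alpha$-separated. Let $\mathcal F$ consist of the problems with $K$ arms at these sites such that

$$|\mathcal I^*|=p,\qquad\min_i\Gamma_i\ge2^{-J}\alpha,\qquad\max\{H_\Delta,H_\Gamma\}\le12K/\alpha^2.$$

If an algorithm with budget $N$ returns $\mathcal I^*$ with probability at least $1-\delta$ on every problem in $\mathcal F$, then, for an absolute constant $c>0$,

$$N\ge c\,KJ\alpha^{-2}\ln(pDJ/\delta).$$

*Proof:* Put $\alpha_r=2^{-r}\alpha$ for $0\le r<J$, and $\ell=16\alpha^2N/(KJ)$. We must show that $\ln(pDJ/\delta)=O(\ell)$. Let $N_i$ be the number of pulls of arm $i$. Note that $K4^{-r}\ge16p\ge32$ for all $r<J$.

We use three kinds of arms, each with the same parameter in all coordinates. A *leader* has parameter $1/2$, an arm of *level* $r$ has $1/2-\alpha_r$, and a *star* has $1/2+\alpha_{J-1}$. For Bernoulli parameters in $[1/2-\alpha_r,1/2+\alpha_r]$, the chi-square divergence, and hence the Kullback–Leibler divergence, is at most $\frac{16}3(2\alpha_r)^2\le22\alpha_r^2$.

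*A membership test.* Suppose that a problem has $p$ optimal arms, and that its arms can be given depths in $\{0,\dots,J-1\}$ so that:

- optimal arms have depth $J-1$;
- an arm of depth $r$ has $\Gamma_i\ge\alpha_r/2$;
- at most $3K4^{-r}$ arms have depth at least $r$.

Then the problem is in $\mathcal F$. Indeed, list the arms by decreasing depth, optimal arms first. If the $t$-th arm has depth $r$, then $t\le3K4^{-r}$ and $\Gamma_{(t)}\ge\alpha_r/2$. For $t>p$ we also have $\Delta_{(t)}\ge\alpha_r/2$.

*Step 1: the term $\ln(pJ/\delta)$.* In this step all coordinates of $\mathbf B$ are equal. Put one leader at each site. Spread the other $K-p$ arms, called *followers*, evenly over the sites, so that each site has at most $K/p$ of them. Give the followers independent random types:

- star, with probability $\pi_*=\sqrt p/(4K)$;
- level $r\ge1$, with probability $4^{-r}/2$;
- level 0, with the remaining probability, which is at least $1/2$.

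For a follower $i$, let $G_i$ be the event that the *other* followers meet three conditions. None is a star at the site of $i$. No two are stars at the same site. For every $r\ge1$, at most $2K4^{-r}$ have level at least $r$.

The first two conditions fail with probability at most $1/4$ and $1/32$, by union bounds. The count in the third has mean and variance at most $\frac23K4^{-r}$. By Chebyshev's inequality, that condition fails with probability at most $\sum_r3/(8K4^{-r})\le1/64$. So $\mathbb P(G_i)\ge1/2$.

On $G_i$, each site has exactly one optimal arm, whatever the type of $i$. Give leaders and stars depth $J-1$, and give the other arms their level as depth. At most $2p+2K4^{-r}+1\le3K4^{-r}$ arms have depth at least $r$, so the problem passes the test.

Let $P_{i,r}$ and $P_{i,*}$ be the joint laws of the other types and of the run, given $G_i$ and given that $i$ has level $r$ or is a star, respectively. Let $E_i$ be the event that the followers in the output are exactly the stars other than $i$. Correctness gives

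$$P_{i,r}(E_i)\ge1-\delta,\qquad P_{i,*}(E_i)\le\delta.$$

The events $G_i\cap\{i\text{ is a star}\}\cap E_i$ are disjoint, because on each of them $i$ is the only star missing from the output. Each is an error on a problem in $\mathcal F$. Hence

$$\delta\ge\frac{\pi_*}2\sum_iP_{i,*}(E_i).\tag{7}$$

The budget gives $N\ge\frac14\sum_{i,r}4^{-r}\,\mathbb E_{i,r}N_i$, that is, $\sum_{i,r}\alpha_r^2\,\mathbb E_{i,r}N_i\le\ell KJ/4$. There are at least $KJ/2$ pairs $(i,r)$. So at least $KJ/4$ of them satisfy $\alpha_r^2\,\mathbb E_{i,r}N_i\le\ell$. For such a pair, define

$$F_{i,r}=E_i\cap\{1/1100<\alpha_r^2N_i\le8\ell\}.$$

The event $E_i\cap\{\alpha_r^2N_i\le1/1100\}$ depends on arm $i$ only through its first $\lfloor1/(1100\alpha_r^2)\rfloor$ rewards. By Pinsker's inequality, its probability under $P_{i,r}$ is at most $\delta+\sqrt{11/1100}\le1/5$. With Markov's inequality,

$$P_{i,r}(F_{i,r})\ge\tfrac9{10}-\tfrac15-\tfrac18>\tfrac12.$$

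In particular $F_{i,r}$ is nonempty, so $\ell>1/8800$.

The chain rule gives $\mathrm{KL}(P_{i,r}\|P_{i,*})\le22\alpha_r^2\,\mathbb E_{i,r}N_i\le22\ell$. For any event $F$, data processing gives $\mathrm{KL}(P\|Q)\ge P(F)\ln(1/Q(F))-\ln2$. Therefore $P_{i,*}(F_{i,r})\ge e^{-44\ell}/4$.

For fixed $i$, an outcome lies in at most $1+\log_4(8800\ell)\le8e^\ell$ of the events $F_{i,r}$, all of which are contained in $E_i$. So (7) yields

$$\delta\ge\frac{\sqrt p}{8K}\cdot\frac{KJ}4\cdot\frac{e^{-44\ell}}4\cdot\frac{e^{-\ell}}8=\frac{\sqrt p\,J\,e^{-45\ell}}{1024}.$$

Thus $\ln(pJ/\delta)\le90\ell+14$. This is $O(\ell)$ because $\ell>1/8800$.

*Step 2: the term $\ln D$.* In this step the coordinates of $\mathbf B$ are independent. We may assume that the algorithm always outputs exactly $p$ arms.

Define a reference problem $Q$ with one leader at each of $\mathbf c_1,\dots,\mathbf c_{p-1}$. All other arms are followers at $\mathbf c_1$. For each $r\ge1$, exactly $\lceil K4^{-r}/2\rceil$ followers have level $r$. The rest, at least $K/2$ of them, have level 0. We do not require correctness on $Q$.

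For a follower $i$ of level $r$, obtain $Q_{i,d}$ by raising its parameter in objective $d$ to $1/2+\alpha_r$. Since $D\ge2$, the front of $Q_{i,d}$ consists of $i$ and the leaders. Give these arms depth $J-1$ and the others their level. At most $p+\frac43K4^{-r}$ arms have depth at least $r$, and the test shows that $Q_{i,d}\in\mathcal F$.

Under $Q$, at most $4p$ arms are output with probability above $1/4$. Level $r$ therefore has at least $K4^{-r}/4$ followers that are output with probability at most $1/4$. At some level $r$, one of these followers $i$ satisfies $\alpha_r^2\,\mathbb E_QN_i\le\ell/4$, since otherwise the expected number of pulls would exceed $N$. Then

$$E=\{i\text{ is not output},\ \alpha_r^2N_i\le\ell\}$$

has $Q(E)\ge1/2$, while $Q_{i,d}(E)\le1/10$ for every $d$.

The event $E$ depends on arm $i$ only through its first $\lfloor\ell/\alpha_r^2\rfloor$ rewards. Let $Z_d$ be the likelihood ratio of $Q_{i,d}$ to $Q$ on those rewards. Under $Q$, the $Z_d$ are independent, with mean 1 and second moment at most $e^{22\ell}$. Hence

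$$\frac25\le Q(E)-\frac1D\sum_dQ_{i,d}(E)\le\frac12\,\mathbb E_Q\Big|\frac1D\sum_dZ_d-1\Big|\le\frac12\sqrt{\frac{e^{22\ell}-1}D}.$$

So $e^{22\ell}\ge1+0.64D\ge\sqrt D$, and $\ln D\le44\ell$. Adding the two steps proves the lemma. ∎

The *minimax budget* of a class of problems is the least $N$ for which some algorithm succeeds with probability at least $1-\delta$ on every problem in the class. The algorithm may know the class.

*Theorem 3:* Let $D\ge2$, $K\ge32$ and $0<\delta\le1/10$. In (a) and (b), let $2\le p\le K/16$ and $h\ge192Kp^2$. All implied constants are absolute.

(a) The minimax budget for returning $\mathcal I^*$ on $\{|\mathcal I^*|=p,\ H_\Delta\le h\}$ is

$$\Theta\left(h\,\ln\frac Kp\,\ln\frac{pD\ln(K/p)}\delta\right).$$

(b) The minimax budget for returning $\mathcal I^*$ on $\{|\mathcal I^*|=p,\ H_\Gamma\le h\}$ is

$$\Theta\left(h\,\ln K\,\ln\frac{pD\ln K}\delta\right).$$

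(c) For $0<\epsilon\le1/144$, the minimax budget for returning a set of loss at most $\epsilon$ on all problems is

$$\Theta\left(\frac K{\epsilon^2}\Big(\ln\frac D\delta+\min\Big\{\ln K,\ D\ln\frac1\epsilon\Big\}\Big)\right).$$

*Proof:* The upper bounds are Theorem 1 and Corollary 1.

(a) Take $\alpha=\sqrt{12K/h}\le1/(4p)$. The sites $\mathbf c_a=(a/p,1-a/p,0,\dots,0)$ are $\alpha$-separated. Apply Lemma 3 with $J=\lfloor\log_4(K/p)\rfloor-1\ge\frac13\log_4(K/p)$.

(b) Keep $\alpha$ and these sites. Put $p'=\min\{p,\lceil\sqrt K\rceil\}$ and $K'=K-p+p'$. Then

$$p'\ge\sqrt p,\qquad K'\ge K/2,\qquad K'/p'\ge\max\{16,\sqrt K/4\}\ge K^{1/3}.$$

Take the class of Lemma 3 with $K'$ arms, the first $p'$ sites and $J=\lfloor\log_4(K'/p')\rfloor-1$. Pad each of its problems with one leader at each unused site. The new arms have $\Gamma_i\ge\alpha$, and an old gap remains at least $\min\{\Gamma_i,\alpha\}$. So the padded problems have $K$ arms, $p$ optimal arms and $H_\Gamma\le h$. An algorithm for them solves the unpadded problems by simulating the new arms, and Lemma 3 applies.

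(c) Take $J=1$ and $\alpha=3\epsilon$. Form sites from $\lfloor D/2\rfloor$ coordinate pairs $(x,1-x)$, where each $x\in[0,1]$ is a multiple of $12\epsilon$, and set any remaining coordinate to 0. These sites are $\alpha$-separated. Each pair has at least $\epsilon^{-1/2}$ choices, so there are at least $\epsilon^{-D/6}$ sites. Use $p=\min\{\lfloor K/16\rfloor,\lceil\epsilon^{-D/6}\rceil\}$ of them.

On $\mathcal F$, every $\Gamma_i$ exceeds $\epsilon$. A set of loss at most $\epsilon$ then contains no suboptimal arm, and consequently omits no optimal arm. It equals $\mathcal I^*$, and Lemma 3 applies. ∎

## VI. Conclusions

Resampling the arms on which a decision relies removes the union bound over all arms from Pareto front identification. The confidence term then depends on the size of the front, or on its covering number, and on the number of phases. The resulting budgets are minimax optimal up to absolute constants for exact identification, with or without knowledge of $p$, and for approximate identification.

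The gain is in the order of the budget, and we have not optimized constants. In particular, for a fixed problem with unknown $p$ and $N\to\infty$, bound (2) has the better constant in the exponent. The lower bounds for exact identification assume $p\le K/16$ and $h\ge192Kp^2$. We leave open the optimal budget outside this range, as well as the empirical performance of the two algorithms.
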